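# When are optimal designs for multi-fidelity computer experiments nested?

Claude

*Autonomous unpublished manuscript*

**Abstract.** This work asks how much is lost by requiring a multi-fidelity design to be nested. We use the autoregressive Gaussian process model of Chen and Tuo (2024), with a known Matérn correlation of smoothness $\nu$ on $[0,1]^d$, and minimize the weighted integrated mean squared error over all designs. For $\nu\le 1/2$, every optimal design is exactly nested and quasi-uniform, provided that the sample sizes drop by a large enough factor between levels. This holds in every dimension and for any number of levels. The threshold is sharp: for each $\nu>1/2$ and a generic weight function, no nested design with more than $2^d$ runs at its second level is even locally optimal. For large cost ratios, the first result extends to fixed budgets. It covers large budgets when there are finitely many levels, and all budgets when $2\nu<d$ and the variances decay fast enough. For the exponential correlation on an interval, with finitely many levels and a large cost ratio, we obtain the exact asymptotic constant of the smallest unweighted error.

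**Highlights**

- For $\nu\le1/2$ and rapidly decreasing sample sizes, every optimal design is nested and quasi-uniform.
- For each $\nu>1/2$, this fails for a generic weight function.
- For the exponential correlation on an interval, finitely many levels and a large cost ratio, the best constant over all designs is determined.

## 1. Introduction

A simulator can often be run at several accuracy levels, and accurate runs are expensive. The autoregressive model of Kennedy and O'Hagan (2000) merges runs from different levels into one surrogate. It is usually paired with a *nested* design, in which each input used at one level is also used at all cheaper levels (Qian, 2009). Nesting is convenient because it splits the prediction problem into single-level problems (Le Gratiet and Garnier, 2014).

Chen and Tuo (2024) posed the problem of the cheapest design that reaches a given accuracy, in a version of this model with infinitely many levels. To make it tractable, they restricted attention to nested designs and assumed each level to be quasi-uniform. This led to their multi-level Gaussian process (MLGP) designs, whose cost has a smaller order than that of any single-fidelity design.

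Two questions remain. The first is whether these restrictions exclude the true optimum. A nested design spends cheap runs at inputs where a better response is already known, and these runs could explore new inputs instead. Orders of magnitude cannot settle the matter, because supplying the missing runs changes the cost only by a bounded factor. The second question is whether the MLGP sample sizes can be improved in the leading constant.

The closest earlier analyses assume that the differences between levels are observed, through nesting or paired runs. Zaytsev and Burnaev (2017) found minimax errors and optimal sample-size ratios for two nested infinite grids. Ehara and Guillas (2021), Sung et al. (2022) and Salatovic et al. (2026) allocate runs by minimizing error bounds. Sequential methods can leave the nested class (Stroh et al., 2020), and Boutelet and Sung (2025) compare nested and non-nested initial designs numerically. Chen et al. (2026) study how the geometry of output-specific designs affects the benefit of joint kriging. To our knowledge, no earlier result shows that the unrestricted optimum is nested.

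This work shows that the answer changes at Matérn smoothness $\nu=1/2$. For $\nu\le1/2$ and rapidly decreasing sample sizes, every optimal design satisfies both restrictions of Chen and Tuo, so removing them gains nothing. For $\nu>1/2$ and a generic weight function, every nested design with more than $2^d$ second-level runs can be improved by moving one run slightly. We then answer the second question for the exponential correlation on an interval, with finitely many levels and a large cost ratio.

Section 2 reviews the model. Section 3 treats given sample sizes, and Section 4 treats a given budget. Section 5 concludes. The proofs are in the Appendices.

## 2. Review on Gaussian process regression and the autoregressive model

### 2.1. Gaussian process regression

Let $\Omega=[0,1]^d$, and let $w$ be a positive continuous weight function on $\Omega$, as in Sacks et al. (1989). Chen and Tuo take $w\equiv1$. The Matérn correlation with smoothness $\nu>0$ and inverse range $\kappa>0$ is

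$$\Phi(x)=\frac1{\Gamma(\nu)}\int_0^\infty u^{\nu-1}e^{-u}e^{-\kappa^2|x|^2/(4u)}\,du. \tag{1}$$

It equals $e^{-\kappa|x|}$ when $\nu=1/2$. For a finite set $X\subset\Omega$, let $c_X$ be the conditional covariance of a $GP(0,\Phi)$ process given its values on $X$, and put

$$e(X)=\int_\Omega c_X(v,v)\,w(v)\,dv.$$

The *fill distance* of $X$ is $\max_{v\in\Omega}\operatorname{dist}(v,X)$. The set is *$r$-separated* if its points are at least $r$ apart. See Tuo and Wang (2020) for error bounds in terms of these quantities.

### 2.2. Autoregressive model

The model of Chen and Tuo is

$$y_i=\delta_0+\dots+\delta_i,\qquad \delta_i\sim GP(0,\sigma_i^2\Phi),\qquad \sigma_i=\lambda^i\sigma,$$

where the $\delta_i$ are independent and $0<\lambda<1$. All parameters are known, and the target is $y_\infty=\lim_i y_i$.

A *design* is a list $D=(X_0,\dots,X_K)$ of finite subsets of $\Omega$, with sample sizes $n_i=|X_i|$. It observes $y_i$ on $X_i$, and its error is

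$$\mathcal E(D)=\int_\Omega \operatorname{Var}\{y_\infty(v)\mid y_0(X_0),\dots,y_K(X_K)\}\,w(v)\,dv.$$

The design is *nested* if $X_K\subset\dots\subset X_0$. It then observes each $\delta_i$ on $X_i$, so that

$$\mathcal E(D)=\tau_K+\sum_{i=0}^K\sigma_i^2e(X_i),\qquad \tau_K=\sum_{i>K}\sigma_i^2\int_\Omega w. \tag{2}$$

For other designs the error does not split in this way.

## 3. Optimal designs for given sample sizes

### 3.1. Smoothness at most one half

**Theorem 1.** *Let $0<\nu\le1/2$. There are positive constants $R,L,\theta$, depending only on $d,\nu,\kappa$ and $\max w/\min w$, with the following property. Let $K\ge0$, and let $n_0,\dots,n_K$ be positive integers with*

$$\lambda^2n_i\ge R\,n_{i+1},\qquad 0\le i<K. \tag{3}$$

*Then $\mathcal E$ attains its minimum over all designs with these sample sizes, and every minimizer is nested. In every minimizer, $X_i$ is $\theta n_i^{-1/d}$-separated and has fill distance at most $3Ln_i^{-1/d}$.*

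The last sentence gives Assumption 1 of Chen and Tuo. It is not automatic, since optimal designs for the Gaussian correlation can contain coalescing points (Crary, 2012).

By (2), every design satisfying (3), nested or not, obeys the lower bound

$$\mathcal E(D)\ge\tau_K+\sum_{i=0}^K\sigma_i^2\min_{|X|=n_i}e(X).$$

No constant is lost here. The $i$-th term involves only $n_i$, although all runs above level $i$ also carry information on $\delta_i$.

**Remark 1.** Some condition on the sample sizes is needed. In a nested design with $n_0=n_1$, the predictor does not use the level-0 runs. Moving one of them lowers the error, as shown in Appendix C.

The following heuristic explains the threshold. Move a level-$i$ run a small distance $t$ away from the site of a level-$(i+1)$ run. The better spacing can gain an amount proportional to $t$, on a region of volume about $1/n_i$. However, $\delta_{i+1}$ is now observed with noise of variance about $t^{2\nu}$, when $\nu<1$. This noise affects a much larger region, of volume about $1/n_{i+1}$. The loss dominates as $t\to0$ precisely when $2\nu\le1$. The proof must also handle large displacements, holes, clusters at all scales, and interactions among all levels.

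### 3.2. Smoothness above one half

Give the set of positive continuous functions on $\Omega$ the uniform norm.

**Theorem 2.** *Let $\nu>1/2$, and fix $d,\kappa,\lambda$. There is a dense $G_\delta$ set of weights $w$ for which the following hold, for all $K\ge1$ and all $n_0\ge\dots\ge n_K\ge1$ with $n_1>2^d$.*

*(a) Every nested design with these sample sizes is strictly improved by an arbitrarily small displacement of a single run.*

*(b) If $\nu<1$, a best nested design with these sample sizes exists, and a non-nested design with the same sample sizes has strictly smaller error.*

Thus Theorem 1 fails for each $\nu>1/2$, however large $R$ is. It fails for weights arbitrarily close to $w\equiv1$.

## 4. Fixed budget designs

Let a run at level $i$ cost $a^i$, where $a>1$. Suppose the available levels are those with $i\le\bar K$, where $\bar K$ may be infinite. Let $\mathcal E_B$ be the infimum of $\mathcal E(D)$ over all designs with $\sum_i n_ia^i\le B$.

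**Theorem 3.** *Let $0<\nu\le1/2$. There is a constant $R_1>1$, depending only on $d,\nu,\kappa$ and $\max w/\min w$, with the following property. Suppose that $a\lambda^2\ge R_1$, and that either*

*(i) $\bar K<\infty$ and $B$ is sufficiently large, or*

*(ii) $\lambda^{2-4\nu/d}\le1/R_1$ and $B\ge1$.*

*Then $\mathcal E_B$ is attained. Every design attaining it is nested and satisfies the spacing bounds of Theorem 1.*

When $2\nu<d$, case (ii) covers all small $\lambda$ and allows infinitely many levels. It also applies to the fixed precision problem of Chen and Tuo: take $B$ to be the least cost of a design with error at most $\epsilon^2$. Under (ii), nesting therefore adds nothing to the minimal cost, for any $\epsilon$.

In contrast, let $\nu>1/2$, $\bar K\ge1$, and $w$ be as in Theorem 2. Then no nested design is optimal for a large budget, because those with $n_1\le2^d$ keep $e(X_1)$ bounded away from zero.

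### 4.1. Example: the exponential correlation

For $d=1$ and $\nu=1/2$, the MLGP allocation before rounding is $n_i/n_{i+1}=\sqrt a/\lambda$. We compare it with the best of all designs.

Consider finite rooted trees $T$ whose root has level $K$, and in which each vertex of level $i\ge1$ has one or more children of level $i-1$. Write $i(v)$ for the level of a vertex, and put

$$\operatorname{cost}(T)=\sum_v a^{i(v)},\qquad \operatorname{err}(T)=\min_g\sum_v\lambda^{2i(v)}g_v^2.$$

Here $g\ge0$ equals 1 at the root, and its value at each non-leaf vertex is the sum over the children. Let $\mu=\min_T\operatorname{cost}(T)\operatorname{err}(T)$. The minimum exists because $\operatorname{err}(T)\ge\lambda^{2K}$ and only finitely many trees have cost below a given bound.

**Theorem 4.** *Let $d=1$, $\nu=1/2$, $w\equiv1$, $1\le\bar K=K<\infty$ and $a\lambda^2\ge R_1$. Then*

$$\lim_{B\to\infty}B(\mathcal E_B-\tau_K)=\frac{\kappa\sigma^2}{3}\,\mu\ \ge\ \frac{\kappa\sigma^2}{3}\Big(\sum_{i=0}^K\lambda^ia^{i/2}\Big)^2.$$

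*Equality holds if and only if $\sqrt a/\lambda$ is an integer. In that case, nested equispaced designs with asymptotically the MLGP ratios attain the limit.*

So for an integer ratio, the MLGP allocation cannot be improved even in the constant. For other ratios, no design reaches the value suggested by optimizing the levels separately. With two levels, $\mu=\min_{m\in\mathbb N}(a+m)(\lambda^2+1/m)$.

## 5. Conclusion

For $\nu\le1/2$ and rapidly decreasing sample sizes, nesting and quasi-uniformity are consequences of optimality. For $\nu>1/2$ and a generic weight, nested designs with more than $2^d$ second-level runs are never optimal.

We have not computed $R$ or $R_1$, and we make no claim that Theorem 3 covers moderate cost ratios such as $a=4$. Theorem 2 does not quantify the gain, and it does not decide the particular weight $w\equiv1$.

## Appendix A. Single-level estimates

In this appendix $0<\nu<1$ and $s=\nu+d/2$. We scale $w$ so that $\max w=1$. Constants $c,C>0$ depend only on $d,\nu,\kappa,\min w$ unless stated otherwise.

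### A.1. Standard facts

Let $H$ be the reproducing kernel Hilbert space of $\Phi$ on $\mathbb R^d$. Its norm $\|f\|$ is a constant multiple of $\|m\hat f\|_2$, where $m(\xi)=(\kappa^2+|\xi|^2)^{s/2}$. Write $k_x=\Phi(\cdot-x)$ and $\|f\|_w^2=\int_\Omega f^2w$.

Let $H_X$ be the subspace of functions vanishing on $X$. Kriging interpolation $I_X$ is the orthogonal projection onto $H_X^\perp$, and $c_X(x,\cdot)=k_x-I_Xk_x$ is the reproducing kernel of $H_X$. The kriging weight $\ell_x\in H_X^\perp$ equals 1 at $x\in X$ and 0 on the rest of $X$. It satisfies

$$e(X\setminus\{x\})-e(X)=\|\ell_x\|_w^2/\|\ell_x\|^2.$$

Let $\mathcal B(x,r)$ denote an open ball. Fix a smooth $\chi$ with $0\le\chi\le1$, supported in $\mathcal B(0,1)$ and equal to 1 for $|x|\le1/2$. Put $\chi_{x,r}=\chi((\cdot-x)/r)$.

Since $\|k_x-k_z\|^2=2-2\Phi(x-z)$, we have

$$|f(x)-f(z)|\le C\|f\|\,|x-z|^\nu. \tag{A.1}$$

For $r\le2\sqrt d$, the Fourier form of the norm and Young's inequality give

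$$\|f\|^2\le Cr^{-2s}\sum_{|\beta|\le\lceil s\rceil}r^{2|\beta|}\|\partial^\beta f\|_2^2,\qquad \|\chi_{x,r}f\|\le C(\|f\|+r^{-s}\|f\|_2). \tag{A.2}$$

In particular $\|\chi_{x,r}\|\le Cr^{-\nu}$. Smooth functions with disjoint supports satisfy

$$\Big\|\sum_jf_j\Big\|^2\le C\sum_j\|f_j\|^2. \tag{A.3}$$

Indeed, at most two of them contribute at any pair of points in the Sobolev–Slobodeckij double integral.

We also need a sampling inequality (compare Arcangéli et al., 2007). For a large constant $M$, say that $U\subset\Omega$ is *$\rho$-covered* by $X$ if each point of $\Omega$ within $M\rho$ of $U$ is within $\rho$ of $X$. In that case

$$\|f\|_{L^2(U)}\le C\rho^s\|f\|,\qquad f\in H_X. \tag{A.4}$$

This is trivial when $\rho$ is bounded below. Otherwise, tile $\Omega$ by cubes $Q$ with diameter between $M\rho/2$ and $M\rho$. The fractional Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding give a polynomial $\pi$ of degree less than $s$ with $\sup_Q|f-\pi|\le C\rho^\nu|f|_{H^s(Q)}$. If $Q$ meets $U$ and $M$ is large, Markov's inequality gives $\sup_Q|\pi|\le2\max_{X\cap Q}|\pi|$. Hence $\|f\|_{L^2(Q)}\le C\rho^s|f|_{H^s(Q)}$, and we sum the squares.

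Finally, a family with $\|\sum_j a_jf_j\|^2\le C\sum_j a_j^2$ for all coefficients satisfies Bessel's inequality $\sum_j\langle f_j,g\rangle^2\le C\|g\|^2$.

### A.2. Adding and removing points

**Lemma 1.** *If $X\ne\emptyset$ has fill distance $\rho$, there is $x\in\Omega$ with $\operatorname{dist}(x,X)\ge c_1\rho$ and $e(X)-e(X\cup\{x\})\ge c_1\rho^{2s}$.*

*Proof.* Let $x$ be at distance $\rho$ from $X$. Since $\chi_{x,\rho}\in H_X$, we have $c_X(x,x)\ge c\rho^{2\nu}$. The function $g=c_X(x,\cdot)/c_X(x,x)^{1/2}$ has norm one, and $g(x)\ge c\rho^\nu$. By (A.1), $g\ge g(x)/2$ on a ball of radius $c\rho$ about $x$. The decrease of $e$ is $\|g\|_w^2\ge c\rho^{2s}$. ∎

**Lemma 2.** *If $\emptyset\ne X'\subset X$, then $\sum_{x\in X\setminus X'}\{e(X\setminus\{x\})-e(X)\}\le Ce(X')$.*

*Proof.* Let $\rho_x=\operatorname{dist}(x,X\setminus\{x\})$. Then $\ell_x=I_X\chi_{x,\rho_x/2}$, and these bumps have disjoint supports. Also $\|\ell_x\|\ge c\rho_x^{-\nu}$ by (A.1). By (A.3), the functions $\ell_x/\|\ell_x\|$ satisfy Bessel's inequality. Those with $x\notin X'$ lie in $H_{X'}$. Apply the inequality to $c_{X'}(v,\cdot)$ and integrate in $v$. ∎

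**Lemma 3.** *Given $L\ge1$ and $\varepsilon>0$, the following holds for all small enough $\theta$ and all $0<h\le1$. If $X$ has fill distance at most $2Lh$, and $x,x'\in X$ satisfy $0<|x-x'|\le\theta h$, then $e(X\setminus\{x\})-e(X)\le\varepsilon h^{2s}$.*

*Proof.* Let $f=\ell_x/\|\ell_x\|$ and $\vartheta=\min(\nu,1-\nu)$. Define

$$\omega(r)^2=\int\min\{r|\xi|,(r|\xi|)^{-1}\}^{\vartheta}\,|\xi|^{2s}|\hat f(\xi)|^2\,d\xi.$$

Since $\int_0^\infty\omega(r)^2\,dr/r\le C$, some $r\in[2\theta h,\sqrt\theta h]$ has $\omega(r)^2\le C/\log(1/\theta)$. Put $\psi=\chi_{x',r}$, and split $f=f_<+f_>$ at frequency $|\xi|=1/r$.

For $|\xi'|\ge1/r$,

$$|m(\xi)-m(\xi')|\le C\big(|\xi-\xi'|^{1/2}|\xi'|^{s-1/2}+|\xi-\xi'|^s\big).$$

By Young's inequality, commuting the Fourier multiplier $m$ with multiplication by $\psi$ changes its action on $f_>$ by at most $C\omega(r)$ in $L^2$. As $|\psi|\le1$, this gives $\|\psi f_>\|\le1+C\omega(r)$.

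Next, $f(x')=0$ gives $|f_<(x')|=|f_>(x')|$. So for every $|\beta|\le\lceil s\rceil$, including $\beta=0$,

$$r^{|\beta|}\sup_{\mathcal B(x',r)}|\partial^\beta f_<|\le C\int\min(1,r|\xi|)\,|\hat f(\xi)|\,d\xi\le Cr^\nu\omega(r).$$

The last step is Cauchy–Schwarz. By (A.2), $\|\psi f_<\|\le C\omega(r)$.

Now $(1-\psi)f$ lies in $H_X$ and is therefore orthogonal to $f$. Hence $\|(1-\psi)f\|^2=\|\psi f\|^2-1\le C\omega(r)$. By (A.1) and (A.4),

$$\|f\|_w\le\|\psi f\|_w+\|(1-\psi)f\|_w\le Cr^s+C(Lh)^s\omega(r)^{1/2}.$$

This is at most $\sqrt\varepsilon\,h^s$ when $\theta$ is small. ∎

The next lemma is where the threshold enters.

**Lemma 4.** *Let $\nu\le1/2$, $L\ge1$, $0<\theta,h\le1$, $\rho=\theta h$ and $0<t\le\rho/8$. Suppose that $X\cap\mathcal B(x,\rho)=\{x\}$ and that $U$ is $2Lh$-covered by $X$. Let $Y$ consist of $X$ and any finite number of points within $t/2$ of $x$. Then*

$$\int_U\{c_X(v,v)-c_Y(v,v)\}\,dv\le Ch^dt^{2\nu},$$

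*where $C$ may also depend on $L$ and $\theta$.*

*Proof.* Define the seminorm $[f]=\|\chi_{x,t}\,(f-f(x))\|$. The integrand is the squared distance from $c_X(\cdot,v)$ to $H_Y$. Since $(1-\chi_{x,t})c_X(\cdot,v)\in H_Y$, it is at most $[c_X(\cdot,v)]^2$.

We first show that

$$[k_v]\le Ct^\nu\quad\text{for all }v. \tag{A.5}$$

Split (1) as $\Phi_1+\Phi_2$, where $\Phi_1$ is the integral over $u\le t^2$. Since $0\le\hat\Phi_1\le\hat\Phi$, we have $\|\Phi_1\|^2\le\Phi_1(0)\le Ct^{2\nu}$. Also $\|\Phi_1\|_2\le Ct^{2\nu+d/2}$. For $|\beta|\ge1$ we have $|\partial^\beta\Phi_2|\le Ct^{2\nu-|\beta|}$. This follows by differentiating under the integral when $|\beta|>2\nu$, and from $|\nabla\Phi_2|\le|\nabla\Phi|\le\kappa$ when $|\beta|=1=2\nu$. Apply the second bound in (A.2) to $\Phi_1$ and the first to $\Phi_2$ to get (A.5).

Put $\psi=\chi_{x,\rho}$ and $F_z=(1-I_X)\{(1-\psi)(k_z-k_x)\}$. From $c_X(z,\cdot)=(1-I_X)(k_z-k_x)$ we obtain

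$$c_X(z,v)=\psi(v)\{k_v(z)-k_v(x)\}-\ell_x(v)\{k_x(z)-1\}+F_z(v). \tag{A.6}$$

As $\ell_x=I_X\psi$, applying (A.4) to $\psi-\ell_x$ gives $\|\ell_x\|_{L^2(U)}\le Ch^{d/2}$. By (A.5), the squared seminorms in $z$ of the first two terms of (A.6) integrate over $U$ to at most $Ch^dt^{2\nu}$.

For the third term, use $|\partial^\beta\Phi(z)|\le C|z|^{2\nu-|\beta|}e^{-c|z|}$ for $|\beta|\ge1$. Decompose $1-\psi$ into smooth pieces on annuli of radii $r=2^j\rho<2$, and one outer piece. For $z\in\mathcal B(x,t)$, (A.2) bounds the norm of each piece times $\partial^\beta k_z$ by $Cr^{\nu-|\beta|}$, with $r=1$ for the outer piece. Summing gives $\|(1-\psi)\partial^\beta k_z\|\le C\rho^{\nu-|\beta|}$.

By (A.4) and $F_x=0$, it follows that

$$t^{|\beta|}\|\partial_z^\beta F_z\|_{L^2(U)}\le Ct\,h^{s+\nu-1},\qquad 0\le|\beta|\le\lceil s\rceil.$$

Then (A.2) and Fubini's theorem give

$$\int_U[z\mapsto F_z(v)]^2\,dv\le Ct^{2-2\nu}h^{2s+2\nu-2}=Ch^dt^{2\nu}(t/h)^{2-4\nu}\le Ch^dt^{2\nu}.\qquad∎$$

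## Appendix B. Proof of Theorem 1

Put $h_i=n_i^{-1/d}$, $\eta_i=\sigma_i^2h_i^{2s}$ and $\phi_i(t)=\min(1,t/h_i)^{2\nu}$. Condition (3) gives

$$(h_{i+1}/h_i)^d\ge R,\qquad \eta_i(h_{i+1}/h_i)^{2\nu}\le\eta_{i+1}/R. \tag{B.1}$$

Let $D$ be any design with the given sample sizes. Its *closure* $\bar D=(Y_0,\dots,Y_K)$, with $Y_i=\bigcup_{j\ge i}X_j$, is nested but may have too many runs. We turn $\bar D$ into a nested design $D'=(Z_0,\dots,Z_K)$ with the right sample sizes. We then show that this loses at most $\mathcal E(D)-\mathcal E(\bar D)$. Moving points from crowded places into holes is a familiar device in optimal quantization (Gruber, 2004).

The constants $L\ge1$, $\theta\le1$ and $R\ge16^d$ are chosen in this order. Unnumbered constants may depend on $L$ and $\theta$, but never on $R$, $K$ or $\lambda$.

### B.1. Construction of the nested design

Start from $Z_{K+1}=Y_{K+1}=\emptyset$ and work downwards. At level $i$ write

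$$X=X_i,\quad Y=Y_i,\quad W=Y_{i+1},\quad P=Z_{i+1},\quad n=n_i,\quad h=h_i,\quad\bar h=h_{i+1},\quad\phi=\phi_i.$$

By induction, $P$ is $\theta\bar h$-separated and $|P|\le n/4$. The balls $\mathcal B_p=\mathcal B(p,\theta h)$, $p\in P$, are disjoint. Put $m_p=|X\cap\mathcal B_p|$, $t_p=\operatorname{dist}(p,X)$, and

$$A_i=|P\setminus W|+\sum_{z\in W}\phi(\operatorname{dist}(z,P)),\qquad \Gamma_i=\sum_{p\in P:\ m_p\le1}\phi(t_p).$$

Both quantities vanish for $i=K$.

*Step 1: fill the holes.* Starting from $Y\cup P$, add points by Lemma 1 until the fill distance is at most $Lh$. Each addition lowers $e$ by at least $c_1(Lh)^{2s}$, so the process stops. Let $J$ be the number of additions, and let $Y^+$ be the resulting set.

*Step 2: thin out.* Let $V$ be a maximal $\theta h$-separated subset of $Y^+$ containing $P$. Its fill distance is at most $2Lh$.

Call $z\in Y\setminus P$ a *satellite* of $p\in P$ if $|z-p|\le\theta h/16$ and either $z\in W$ or $m_p\le1$. The set $S$ of satellites is disjoint from $V$, and

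$$|P\setminus W|+\sum_{z\in S}\phi(\operatorname{dist}(z,P))\le A_i+\Gamma_i. \tag{B.2}$$

Let $N=|Y^+\setminus(V\cup S)|$. Remove these $N$ points one at a time, using Lemma 3. Then remove the satellites of each $p$ together, using Lemma 4 with $U=\Omega$. This gives

$$e(V)\le e(Y)+h^{2s}\{-c_1L^{2s}J+\varepsilon N+C(A_i+\Gamma_i)\}. \tag{B.3}$$

Put $u=|V|-n$. We claim that

$$u\le J-N/2+C(A_i+\Gamma_i). \tag{B.4}$$

Give mass 1 to each point of $V$, mass $1/2$ to each of the $N$ points, and mass 0 to satellites. The total mass is $|V|+N/2$. The added points carry at most $J$. The points of $W\setminus(P\cup S)$ carry at most $CA_i$, as they are farther than $\theta h/16$ from $P$. Points of $X$ outside the balls $\mathcal B_p$ carry at most 1 each. Finally, $\{p\}\cup(X\cap\mathcal B_p)$ carries

- at most $1+m_p/2\le m_p$, if $m_p\ge2$;
- exactly $1=m_p$, if $m_p=1$ and $t_p\le\theta h/16$;
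- at most $3/2\le C\phi(t_p)$, otherwise.

Adding these contributions proves (B.4).

*Step 3: restore the sample size.* If $u\le0$, add $|u|$ points by Lemma 1. A set with fewer than $n$ points has fill distance at least a dimensional constant times $h$. So each new point is at least $c_2h$ from the others and lowers $e$ by at least $c_2h^{2s}$.

If $u>0$, let $V_0$ be the union of $P$ and a maximal $Lh$-separated subset of $V$. For large $L$ we have $|V_0|\le n/2+1$. The fill distance of $V_0$ is at most $3Lh$, so (A.1) bounds $e(V_0)$ by a fixed multiple of $(Lh)^{2\nu}$. While more than $n$ points remain, at least $n/2$ lie outside $V_0$. By Lemma 2, one of these can be removed at a loss of at most $C_2L^{2\nu}h^{2s}$. The constants $c_2\le C_2$ do not depend on $L$ or $\theta$.

In both cases we reach a set $Z_i\supset P$ of $n$ points. It is $\theta h$-separated if $\theta\le c_2$, and its fill distance is at most $3Lh$.

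*Choice of $L$ and $\theta$.* Write $b=C_2L^{2\nu}$. Since $2s>2\nu$, we can take $L$ so large that $c_1L^{2s}\ge3b$. Then take $\theta\le c_2$ from Lemma 3 with $\varepsilon=c_2/8$.

The function $g(u)=\max(2bu,c_2u/2)$ is increasing and subadditive. Step 3 changes $e$ by at most $h^{2s}\{g(u)-c_2|u|/2\}$, and (B.4) gives

$$g(u)\le2bJ-c_2N/4+C(A_i+\Gamma_i).$$

Put $\Delta_i=J+N+|u|+A_i+\Gamma_i$. Combining these bounds with (B.3) and (2), we get

$$\mathcal E(D')-\mathcal E(\bar D)\le\sum_i\eta_i\{-c\Delta_i+C(A_i+\Gamma_i)\}. \tag{B.5}$$

The construction and (B.2) also give

$$|Z_i\setminus Y_i|+\sum_{z\in Y_i}\phi_i(\operatorname{dist}(z,Z_i))\le\Delta_i. \tag{B.6}$$

With $\phi_{i-1}$ in place of $\phi_i$, the left side is $A_{i-1}$. As $\phi_{i-1}\le(h_i/h_{i-1})^{2\nu}\phi_i$, (B.1) yields

$$\sum_i\eta_iA_i\le R^{-1}\sum_i\eta_i\Delta_i. \tag{B.7}$$

### B.2. The error caused by the missing runs

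It remains to control $\Gamma_i$ for $i<K$. Let $U$ be the set of points of $\Omega$ farther than $(2M+1)Lh$ from $Y^+\setminus Y$. Each point of $\Omega$ within $2MLh$ of $U$ is within $Lh$ of $Y$. Moreover, $\operatorname{vol}(\Omega\setminus U)\le Ch^d\Delta_i$.

Put $r_p=\min(t_p,\theta h)$ and $\Omega_p=\Omega\cap\mathcal B(p,\gamma\bar h)$, where $\gamma\le\theta/2$ is a small constant. Call $p\in P$ *regular* if $m_p\le1$, $t_p>0$, and

1. $p\in W$;
2. every point of $W\cap\mathcal B(p,\theta\bar h/2)$ is within $r_p/2$ of $p$;
3. $U$ contains at least half the volume of $\Omega_p$.

At most $A_i$ points fail condition 1. If $p$ fails condition 2, there is $z\in W$ whose unique nearest point in $P$ is $p$, and $\phi(t_p)\le C\phi(|z-p|)$. The sets $\Omega_p$ are disjoint and have volume at least $c\bar h^d$, so at most $C\Delta_i/R$ points fail condition 3. Let $\Gamma_i^*$ be the sum of $\phi(t_p)$ over regular $p$. Then

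$$\Gamma_i\le\Gamma_i^*+CA_i+C\Delta_i/R. \tag{B.8}$$

For regular $p$, define

$$f_p=I_Y\chi_{p,r_p},\qquad \bar f_p=I_W\chi_{p,\theta\bar h/2}.$$

Then $f_p$ vanishes on $X$, and $f_p=\bar f_p$ on $W$. Also $\bar f_p(p)=1$ and $\|\bar f_p\|\le C\bar h^{-\nu}$. By (A.1), we can fix $\gamma$ so that $\bar f_p\ge1/2$ on $\Omega_p$.

We claim that $\|f_p\|_{L^2(U)}^2\le Ch^d$. For $\theta h/16\le r\le\theta h$, applying (A.4) to $(1-I_Y)\chi_{p,r}$ gives $\|I_Y\chi_{p,r}\|^2_{L^2(U)}\le Ch^d$. This proves the claim when $t_p\ge\theta h/16$.

Otherwise, all points of $Y\cap\mathcal B_p$ are within $t_p$ of $p$. Put $Y'=(Y\setminus\mathcal B_p)\cup\{p\}$, and note that $U$ is $2Lh$-covered by $Y'$. The function $q=f_p-I_Y\chi_{p,\theta h}$ lies in $H_{Y'}\cap H_Y^\perp$, and $\|q\|^2\le Ct_p^{-2\nu}$. Hence

$$q(v)^2\le Ct_p^{-2\nu}\{c_{Y'}(v,v)-c_Y(v,v)\}.$$

Lemma 4 with $t=2t_p$ gives $\|q\|^2_{L^2(U)}\le Ch^d$, and the claim follows.

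Comparing $f_p$ and $\bar f_p$ on $\Omega_p\cap U$, we conclude that for large $R$,

$$\|f_p-\bar f_p\|_w^2\ge c\bar h^d. \tag{B.9}$$

Now let $\mathbf H=H^{K+1}$, with squared norm $\sum_j\sigma_j^{-2}\|f_j\|^2$. Let $\mathbf H_D$ be the subspace on which $f_0+\dots+f_j$ vanishes on $X_j$ for every $j$. The conditional variance of $y_K(v)$ under $D$ is the squared norm, on $\mathbf H_D$, of the functional $\mathbf f\mapsto\sum_jf_j(v)$. For the closure, $\mathbf H_{\bar D}=\prod_jH_{Y_j}\subset\mathbf H_D$.

For $p$ regular at level $i$, let $\mathbf f_{i,p}$ have coordinate $i$ equal to $f_p$, coordinate $i+1$ equal to $-\bar f_p$, and all other coordinates zero. It lies in $\mathbf H_D$ and is orthogonal to $\mathbf H_{\bar D}$.

Each coordinate is used by at most two levels $i$. Within a level, the bumps of each of the two kinds have disjoint supports. Since interpolation is a contraction, (A.3) gives

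$$\Big\|\sum_{i,p}a_{i,p}\mathbf f_{i,p}\Big\|^2\le C\sum_{i,p}a_{i,p}^2\big(\sigma_i^{-2}r_p^{-2\nu}+\sigma_{i+1}^{-2}h_{i+1}^{-2\nu}\big).$$

Apply Bessel's inequality in $\mathbf H_D\cap\mathbf H_{\bar D}^\perp$ to the functional above, and integrate in $v$. By (B.9) and (B.1),

$$\mathcal E(D)-\mathcal E(\bar D)\ge c\sum_{i,p}\min\{\sigma_i^2r_p^{2\nu}h_{i+1}^d,\ \eta_{i+1}\}\ge cR\sum_i\eta_i\Gamma_i^*. \tag{B.10}$$

### B.3. Completion of the proof

Combining (B.5), (B.7), (B.8) and (B.10) gives

$$\mathcal E(D')-\mathcal E(D)\le-(c-C/R)\sum_i\eta_i\Delta_i-(cR-C)\sum_i\eta_i\Gamma_i^*.$$

Fix $R$ so that both brackets are positive. Then $\mathcal E(D')<\mathcal E(D)$ unless all $\Delta_i$ vanish. In that case (B.6) gives $Z_i=Y_i\supset X_i$, and equality of the sizes gives $D'=D$.

Thus every design is matched or beaten by a nested design with the stated spacing bounds. It is strictly beaten unless it is such a design itself. These designs form a compact set on which $\mathcal E$ is continuous, so the minimum is attained. ∎

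## Appendix C. Proof of Theorem 2

We show that local optimality imposes more equations than a nested design has free coordinates. A standard transversality argument then applies.

*First-order conditions.* Let $D$ be nested. Write $\ell_x^i$ for the kriging weight of $x$ in $X_i$, with $\ell_x^i=0$ if $x\notin X_i$ or $i>K$. In the predictor, the observation $y_i(x)$ has coefficient $\Lambda_{i,x}=\ell_x^i-\ell_x^{i+1}$.

Call the $k$-th coordinate of a site $x$ *free* if it lies in $(0,1)$. Move the run $(i,x)$ to $x+t\mathbf e_k$ and keep all coefficients. The mean squared error at $v$ changes by

$$\sum_{j\le i}\sigma_j^2\Big\{-2\Lambda_{i,x}(v)\,c_{X_j}(x+t\mathbf e_k,v)+2\Lambda_{i,x}(v)^2\big(1-\Phi(t\mathbf e_k)\big)\Big\}.$$

For $\nu>1/2$, $\Phi$ is $C^1$ and $\nabla\Phi(0)=0$. So if no small displacement of one run improves $D$, then for all runs and free coordinates,

$$\int_\Omega G_{i,x,k}\,w=0,\qquad G_{i,x,k}=\Lambda_{i,x}\sum_{j\le i}\sigma_j^2\gamma^j_{x,k},\qquad\gamma_{x,k}^j(v)=\partial_{z_k}c_{X_j}(z,v)\big|_{z=x}. \tag{C.1}$$

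Since $n_1>2^d$, some site $x_*\in X_1$ has a free coordinate $k_*$.

Suppose first that $\Lambda_{0,x_*}\equiv0$ on $\Omega$. Moving the run $(0,x_*)$ to any $z\notin X_0$ leaves the old predictor available. Its error at $v$ has covariance $\sigma_0^2c_{X_0}(v,z)$ with the new observation, and this is nonzero for $v$ near $z$. So the move strictly lowers $\mathcal E$. This argument holds for every $\nu$ and $w$, and it proves Remark 1. From now on assume $\Lambda_{0,x_*}\not\equiv0$.

*The function $G_*=G_{0,x_*,k_*}$ is not zero.* Put $\varphi(u)=\Phi(u\mathbf e_1)$. Near zero, $\varphi(u)=a_1(u^2)+|u|^{2\nu}a_2(u^2)$, where $a_1,a_2$ are analytic and $a_2(0)\ne0$. For integer $\nu$, the second term has an extra factor $\log|u|$.

The function $\gamma=\gamma^0_{x_*,k_*}$ is $\partial_{k_*}\Phi(x_*-\cdot)$ plus a combination of the $k_x$, $x\in X_0$. It is therefore not smooth at $x_*$. It suffices to show that $\gamma$ vanishes on no open set. For $d\ge2$ this follows from analyticity on the connected set $\mathbb R^d\setminus X_0$.

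For $d=1$, suppose that $\gamma$ vanishes on a component of $\mathbb R\setminus X_0$. Among such components on that side of $x_*$, take the nearest, and let $x'$ be its endpoint facing $x_*$. There are two cases.

- If $\nu-1/2$ is not an integer, $\varphi$ and $\varphi'$ have singularities of different orders even on one side of zero. This excludes $x'=x_*$. It also forces the coefficient of $k_{x'}$ to vanish. Then $\gamma$ is analytic across $x'$ and vanishes on a nearer component, a contradiction.
- If $\nu=m-1/2$ with an integer $m\ge2$, then $\gamma$ represents $f\mapsto f'(x_*)$ on $H_{X_0}$. So $\gamma'(x_*)=\|\gamma\|^2>0$, and $x'\ne x_*$. On the next component towards $x_*$, $\gamma$ is a nonzero solution of $(\partial^2-\kappa^2)^m\gamma=0$, and its derivatives up to order $2m-2$ vanish at $x'$. As a function of the distance from $x'$, it is a multiple of the $m$-fold convolution of $\sinh(\kappa u)1_{u>0}$. It thus has no further zero. But $\gamma$ vanishes at the other endpoint, which lies in $X_0$.

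*Linear independence.* Let $N$ be the total number of free coordinates. For each free coordinate $(x,k)$, let $G_{x,k}$ be the function in (C.1) for the highest run at $x$. Its factor $\Lambda$ equals 1 at $x$, whereas $\Lambda_{0,x_*}(x_*)=0$. We show that these $N$ functions and $G_*$ are linearly independent on $\Omega$.

Fix a non-integer $\alpha\in(2\nu-1,2\nu)$. Near zero, $\varphi$, $u\varphi'$ and $(\varphi-1)\varphi'$ belong to the Hölder algebra $C^\alpha$, where the last uses $4\nu-1>2\nu$. The function $\varphi'$ does not.

Restrict all functions to the line $v=x+u\mathbf e_k$, near $u=0$. Each kriging weight is a smooth function plus a multiple of $\varphi$. The same holds for each $\gamma^j_{x',k'}$, except that $\gamma^j_{x,k}$ has the additional term $-\varphi'$. Hence, modulo $C^\alpha$, $G_{x,k}$ is a nonzero multiple of $\varphi'$ and the other $N$ functions vanish. In any linear relation, the coefficient of each $G_{x,k}$ is therefore zero. As $G_*\not\equiv0$, independence follows.

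*Generic weights.* Fix a pattern. It consists of the number of sites, their highest levels, which coordinates equal 0, equal 1 or are free, and the label of $(x_*,k_*)$. There are countably many patterns. The nested designs of one pattern with $\Lambda_{0,x_*}\not\equiv0$ form an open set $O\subset\mathbb R^N$.

For $\xi\in O$, let $\Psi(\xi,w)\in\mathbb R^{N+1}$ list the integrals of the $N+1$ functions against $w$. This map is continuous and is linear in $w$. It is locally Lipschitz in $\xi$, because $\Phi$ is Lipschitz and smooth away from zero, and $\nabla\Phi\in W^{1,1}(\mathbb R^d)$.

By independence, $O$ is covered by countably many closed balls $Q\subset O$ with the following property. There are continuous $w_1,\dots,w_{N+1}$ such that the matrix $\mathbf M(\xi)$ with columns $\Psi(\xi,w_j)$ is invertible on $Q$.

The weights for which $\Psi(\cdot,w)$ has no zero in $Q$ form an open set. This set is also dense. Indeed, $w+\sum_j b_jw_j$ produces a zero only if $b=-\mathbf M(\xi)^{-1}\Psi(\xi,w)$ for some $\xi\in Q$. These vectors $b$ form a Lipschitz image of a subset of $\mathbb R^N$, which has measure zero in $\mathbb R^{N+1}$.

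Intersect these open dense sets over all $Q$ and all patterns. Baire's theorem gives a dense $G_\delta$ set of weights for which (C.1) always fails. This proves (a).

*Part (b).* Describe a nested design by a point of $\Omega^{n_0}$, whose first $n_i$ entries form $X_i$. For $\nu<1$, apply Lemma 3 with $h=1$ and $L=\sqrt d$. It shows that removing all but one point of a coalescing cluster changes $e$ by $o(1)$. So (2) is continuous on $\Omega^{n_0}$ and has a minimizer. Replacing repeated entries by new points only enlarges the sets, so a best nested design with the exact sample sizes exists. By (a) it can be strictly improved, and the improved design cannot be nested. ∎

## Appendix D. Analysis of fixed budget designs

### D.1. Proof of Theorem 3

Put $\zeta=2\nu/d\le1$ and $Q=\lceil R/\lambda^2\rceil$. For large $R_1$ we have $a\ge32Q$. Only finitely many vectors of sample sizes are affordable. Let $(n_0,\dots,n_K)$, with $n_K\ge1$, be any of them for which the infimum of $\mathcal E$ equals $\mathcal E_B$. By Theorem 1, it suffices to prove that $n_i\ge Qn_{i+1}$ for all $i<K$.

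First we check that

$$n_K\ge R_1\lambda^{2-2\zeta}. \tag{D.1}$$

This is immediate under (ii). Under (i), $\mathcal E_B\to\tau_{\bar K}$ as $B\to\infty$. Passing to the closure gives $\mathcal E(D)\ge\tau_{\bar K}+\sigma_{\bar K}^2e(X_{\bar K})$. By Lemma 1, $e$ is bounded below on sets of bounded size. So $K=\bar K$ and $n_K\to\infty$, which gives (D.1) for large $B$.

Let $n_j'=\max_{k\ge j}Q^{k-j}n_k$, and suppose that $n'\ne n$. Call $k\ge1$ a *head* if $n'_k=n_k$ and $n'_{k-1}>n_{k-1}$. There is at least one head, and each head has $n_k\ge n_K$. Whenever $n_j'>n_j$, we have $n_j'=Q^{k-j}n_k$ for the nearest head $k>j$. So passing from $n$ to $n'$ costs at most $2Qa^{k-1}n_k$ per head.

Theorem 1 gives a nested design $(Z_j)$ with sizes $n'$, the stated spacing bounds, and error at most $\mathcal E_B$. For each head $k$, make two changes.

1. Add $Qn_k$ points to $Z_{k-1}$ by Lemma 1, and copy them to all lower levels. This costs at most $2Qa^{k-1}n_k$. As $|Z_{k-1}|=Qn_k$, it lowers the error by at least $c\sigma_{k-1}^2(Qn_k)^{-\zeta}$.
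2. Remove $m_k=\lceil4Qn_k/a\rceil\le\lceil n_k/8\rceil$ points from $Z_k\setminus Z_{k+1}$. This saves at least $4Qa^{k-1}n_k$. It can be done at a loss of at most $C\sigma_k^2m_kn_k^{-1-\zeta}$. For $n_k\ge16$, argue as in Step 3 of Appendix B, where at least $n_k/4$ points now remain available. For $n_k<16$ we have $k=K$, and the bound is trivial.

Level $k-1$ is not a head, and points copied from other heads can only lower $e$. So these estimates add up in (2). The resulting design is nested and affordable. For each head, the ratio of loss to gain is at most

$$C\lambda^2Q^\zeta\Big(\frac{4Q}a+\frac1{n_k}\Big)\le CR^2\Big(\frac1{a\lambda^2}+\frac{\lambda^{2-2\zeta}}{n_K}\Big)\le\frac{2CR^2}{R_1}.$$

For large $R_1$, the error falls below $\mathcal E_B$. This contradiction shows that $n'=n$. ∎

### D.2. Proof of Theorem 4

We use the classical single-level computation for Markov processes (see Ritter, 2000). Between adjacent design points at distance $g$, the conditional variance at offset $u$ is

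$$\frac{(1-e^{-2\kappa u})(1-e^{-2\kappa(g-u)})}{1-e^{-2\kappa g}}.$$

Its integral over the gap is $\kappa g^2\{1+O(g)\}/3$.

By Theorem 3, an optimal design for large $B$ is nested. Its gaps tend to zero, since $n_K\to\infty$. Let $g_j$ be the lengths of the intervals between adjacent points of $X_K$, so that $\sum_jg_j\to1$. The gaps of $X_K,\dots,X_0$ inside the $j$-th interval form a tree $T_j$. Charging each gap to its right endpoint shows that $\sum_j\operatorname{cost}(T_j)\le B$. By (2) and Cauchy–Schwarz,

$$B(\mathcal E_B-\tau_K)\ge\{1-o(1)\}\frac{\kappa\sigma^2}3\Big(\sum_j\operatorname{cost}(T_j)\Big)\Big(\sum_jg_j^2\operatorname{err}(T_j)\Big)\ge\{1-o(1)\}\frac{\kappa\sigma^2}3\,\mu.$$

For the converse, take a minimizing tree $T$. Cut $[0,1]$ into $\lfloor B/\operatorname{cost}(T)\rfloor-1$ equal intervals, and subdivide each according to $T$ and its optimal lengths. Use all endpoints at their respective levels. This design is affordable and attains the lower bound asymptotically.

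Finally, let $T$ have $N_i$ vertices at level $i$. Two applications of Cauchy–Schwarz give

$$\operatorname{cost}(T)\operatorname{err}(T)\ge\Big(\sum_ia^iN_i\Big)\Big(\sum_i\frac{\lambda^{2i}}{N_i}\Big)\ge\Big(\sum_i\lambda^ia^{i/2}\Big)^2.$$

Equality requires $N_i/N_{i+1}=\sqrt a/\lambda$ for all $i<K$. Since $N_K=1$, this ratio must be an integer. When it is, the regular tree with that many children per vertex and equal lengths gives equality. The corresponding designs are the nested equispaced ones. ∎
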